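\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}

\newcommand{\sR}{\mathbb{R}}
\newcommand{\sC}{\mathbb{C}}
\newcommand{\mi}{\mathbf{i}}
\newcommand{\gG}{\mathscr{G}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\mOne}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\norminf}[1]{\|#1\|_{\infty}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}

\begin{document}
\title{A Short Proof of a Synchronization Bound for Harmonic Oscillators With Quantized Sampled Velocity Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Feng, Lou and Chen studied harmonic oscillators that exchange quantized velocity samples over a strongly connected directed graph. Under conditions on the sampling period and the quantizer range, their main theorem states that the synchronization error passes from one explicit ball into another within an explicit time. This note gives a short proof, with the same balls and the same time, from one algebraic identity and one induction. Like the original proof, it needs a bound on the amplitude of the synchronized orbit, which the original statement omits. For an adjustable zooming parameter, the same argument gives exponential synchronization if the synchronized orbit is zero or the quantizer does not saturate. Two examples show that both results become false when these restrictions are simply dropped.
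\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{network} synchronizes when local exchanges of information bring all of its members onto one trajectory. Harmonic oscillators are among the simplest systems for which this trajectory keeps moving, and they are a standard test for coupling protocols.

Ren \cite{ren} treated continuous-time velocity coupling on directed graphs. Sampled coupling was studied by Zhang and Zhou \cite{zhang}, and Sun \emph{et al.} \cite{sun} described the synchronizing sampling periods through the Laplacian spectrum. Conditions of this kind for second-order consensus with sampled positions appear in \cite{yu}.

A digital channel also quantizes the samples. Brockett and Liberzon \cite{brockett,liberzon} showed how to obtain asymptotic stability from a finite quantizer by rescaling it, or zooming, along nested regions of the state space. Rescaled quantizers have since been used for average consensus \cite{carli,li} and for agents with oscillator dynamics \cite{qiu}.

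Wang, Feng, Lou and Chen \cite{wang} applied zooming to the sampled absolute velocities of harmonic oscillators.\footnote{All references to the statements and proofs of \cite{wang} are to the arXiv text of February 2019. We have not compared it with the journal version.} Their main theorem, \cite[Theorem~1]{wang}, bounds the synchronization error for a fixed zooming parameter. Its proof, the only one known to us, takes Jordan decompositions of the Laplacian and of the error matrix. It excludes saturation by induction and estimates the error by a separate series expansion. It then computes a characteristic polynomial and quotes the Hurwitz criterion for complex coefficients.

The purpose of this note is to shorten that proof. We work with one eigenvector at a time, so no decomposition or determinant is needed. A one-line factorization, equation \eqref{equ:key}, replaces the Hurwitz criterion and displays the sampling condition directly. A single induction then excludes saturation and gives the error bound. The argument applies in every norm that makes the error map a contraction, and the norm of \cite{wang} gives exactly the constants stated there.

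Two qualifications are necessary, because the theorems of \cite{wang} are false as printed. First, the proof of \cite[Theorem~1]{wang} uses a bound on the amplitude of the synchronized orbit that is missing from its statement. Our Theorem~\ref{thm1} states this bound and adds no other hypothesis. Second, \cite[Theorem~2]{wang} asserts exponential synchronization from every initial state with a finite quantizer. Our Theorem~\ref{thm2} obtains this conclusion when the synchronized orbit is zero, or from every initial state when the quantizer does not saturate. Section~\ref{sec:examples} refutes the two unrestricted statements.

\subsubsection*{Notations}
We write $\mOne$ for the all-ones vector, $\mi$ for the imaginary unit, and $\rho(\cdot)$ for the spectral radius. The symbol $\norminf{\cdot}$ stands for the maximum norm and for the matrix norm that it induces. A pair $(x,y)$ of vectors is regarded as one column. Scalar functions act on vectors entrywise.

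\section{Preliminaries and Problem Statement}\label{sec:prelim}

\subsection{Preliminaries}

Let $\gG$ be a strongly connected directed graph on $n\ge2$ nodes, with weights $a_{ij}\ge0$ and $a_{ii}=0$. Its Laplacian $L=[l_{ij}]$ is given by $(Lw)_i=\sum_j a_{ij}(w_i-w_j)$.

We use two textbook facts \cite{horn}. The first is Gelfand's formula $\rho(A)=\lim_k\norm{A^k}^{1/k}$. The second is the Perron--Frobenius theorem: an irreducible stochastic matrix has spectral radius $1$, and $1$ is a simple eigenvalue with a positive left eigenvector. Applied to $I-L/\max_i l_{ii}$, it shows that $\ker L$ is spanned by $\mOne$, that the remaining eigenvalues $\lambda_2,\ldots,\lambda_n$ of $L$ have positive real parts, and that $\xi^{\top}L=0$ for a positive vector $\xi$ with $\xi^{\top}\mOne=1$. Put $\bar\xi=\max_i\xi_i<1$.

\subsection{Quantizer}

As in \cite{liberzon,wang}, a quantizer with range $M$ and error $\Delta$, where $M>\Delta>0$, is a piecewise constant map $q:\sR\to\sR$ with finitely many values such that
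\begin{enumerate}[label=(\roman*)]
\item $|q(w)-w|\le\Delta$ for $|w|\le M$;
\item $|q(w)|>M-\Delta$ for $|w|>M$.
\end{enumerate}
For a zooming parameter $\mu>0$, put $q_\mu(w)=\mu q(w/\mu)$. The proofs in Section~\ref{sec:main} use only (i).

\subsection{Model description}

Fix a frequency $\omega>0$ and a sampling period $\tau>0$, and let $t_k=k\tau$. The positions $r\in\sR^n$ and velocities $v\in\sR^n$ obey
\begin{equation}\label{equ:model}
\dot r=v,\qquad \dot v=-\omega^2r+u,
\end{equation}
with the coupling protocol
\begin{equation}\label{equ:control}
u(t)=u_k=-Lq_{\mu_k}(v(t_k)),\qquad t\in[t_k,t_{k+1}).
\end{equation}
The zooming parameter $\mu_k=\mu(t_k)$ is either fixed or adjustable.

Since $\xi^{\top}u=0$, the averages $\gamma=\xi^{\top}r$ and $\nu=\xi^{\top}v$ oscillate freely:
\begin{align*}
\gamma(t)&=\gamma(0)\cos\omega t+\omega^{-1}\nu(0)\sin\omega t,\\
\nu(t)&=\nu(0)\cos\omega t-\omega\gamma(0)\sin\omega t.
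\end{align*}
This is the synchronized orbit. Its velocity amplitude is
\[
M_0=\max_t|\nu(t)|=\sqrt{\omega^2\gamma(0)^2+\nu(0)^2}.
\]
The problem is to bound the synchronization error
\[
e=(x,y)=(r-\gamma\mOne,\;v-\nu\mOne).
\]

\section{Main Results}\label{sec:main}

The error solves \eqref{equ:model} with the same input $u$, and it lies in
\[
\mZ=\{(x,y)\in\sC^{2n}:\xi^{\top}x=\xi^{\top}y=0\}.
\]
Define real matrices $E$ and $G$ by letting $Ee+Gd$ be the state that \eqref{equ:model} reaches in time $\tau$ from $e=(x,y)$ under the constant input $-L(y+d)$. As $\xi^{\top}L=0$, the space $\mZ$ is invariant under $E$ and contains the range of $G$. As $L\mOne=0$, the samples $e_k=e(t_k)$ satisfy
\begin{equation}\label{equ:rec}
e_{k+1}=Ee_k+Gd_k,\qquad d_k=q_{\mu_k}(v(t_k))-v(t_k).
\end{equation}

Call a norm on $\mZ$ \emph{admissible}, with constants $0<\alpha<1$ and $\beta,c>0$, if
\begin{equation}\label{equ:norm}
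\norm{Ee}\le\alpha\norm{e},\quad \norm{Gd}\le\beta\norminf{d},\quad \norminf{e}\le c\norm{e}
\end{equation}
for all $e\in\mZ$ and $d\in\sR^n$. Given such a norm and $\varepsilon>0$, put
\begin{align*}
R_1&=\frac{(1-\bar\xi)M}{c},& \mS_1(\mu)&=\{(r,v):\norm{e}\le R_1\mu\},\\
R_2&=\frac{\beta\Delta}{1-\alpha},& \mS_2(\mu)&=\{(r,v):\norm{e}\le(1+\varepsilon)R_2\mu\}.
\end{align*}

\subsection{Coupling with a fixed zooming parameter}

\begin{thm}\label{thm1}
Let $\gG$ be strongly connected, and suppose that
\begin{equation}\label{equ:tau}
\cot(\omega\tau/2)>\phi_i,\qquad i=2,\ldots,n,
\end{equation}
where $\phi_i$ is the positive root of
\begin{equation}\label{equ:f}
f_i(\phi)=\phi^2-\frac{|\lambda_i|^2}{\omega\Re\lambda_i}\,\phi-\Big(\frac{\Im\lambda_i}{\Re\lambda_i}\Big)^2.
\end{equation}
Then $\rho(E|_{\mZ})<1$, and admissible norms exist. Fix any one of them and any $\varepsilon>0$, let $\mu_k\equiv\mu$, and suppose that
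\begin{align}
M&>\frac{c\beta}{(1-\bar\xi)(1-\alpha)}\,\Delta,\label{equ:range}\\
M_0&\le\bar\xi M\mu.\label{equ:amp}
\end{align}
If the solution of \eqref{equ:model}--\eqref{equ:control} starts in $\mS_1(\mu)$, then
\begin{equation}\label{equ:bound}
\norm{e_k}\le\big(R_2+\alpha^k(R_1-R_2)\big)\mu,\qquad k\ge0.
\end{equation}
In particular, it lies in $\mS_2(\mu)$ at every sampling instant $t_k\ge T$, where
\[
T=\big\lceil\log_\alpha(\varepsilon R_2/R_1)\big\rceil\,\tau.
\]
\end{thm}

\begin{IEEEproof}
Put $\kappa=\cot(\omega\tau/2)$. By \eqref{equ:tau}, $\kappa>0$ and $f_i(\kappa)>0$ for $i=2,\ldots,n$.

\textit{Step 1. One sampling period.}
Let $(x,y)$ be a real solution of \eqref{equ:model} with constant input $u$, and mark values one period later by~$+$. The vector $g=y+\mi(\omega x-u/\omega)$ satisfies $\dot g=\mi\omega g$, so one period multiplies it by $\exp(\mi\omega\tau)=(\kappa+\mi)/(\kappa-\mi)$. Thus $\kappa(g^+-g)=\mi(g^++g)$, that is,
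\begin{equation}\label{equ:step}
\begin{aligned}
\kappa\omega(x^+-x)&=y^++y,\\
\kappa(y^+-y)&=-\omega(x^++x)+2u/\omega.
\end{aligned}
\end{equation}
By linearity, \eqref{equ:step} also holds for complex data.

\textit{Step 2. Contraction.}
Suppose that $E$ has an eigenvector $(x,y)\in\mZ$ with eigenvalue $\zeta$, where $|\zeta|\ge1$. Then \eqref{equ:step} holds with $(x^+,y^+)=\zeta(x,y)$ and $u=-Ly$. If $\zeta=1$, it gives $y=0$ and then $x=0$, which is impossible. Hence $s=(\zeta+1)/(\zeta-1)$ is defined, $\Re s\ge0$, and $s-1=2/(\zeta-1)\ne0$. Dividing \eqref{equ:step} by $\zeta-1$ and substituting the first equation into the second gives
\[
\kappa\omega x=sy,\qquad (s^2+\kappa^2)y=(1-s)\frac{\kappa}{\omega}Ly.
\]
So $y\neq0$, and $y$ is an eigenvector of $L$. It is not a multiple of $\mOne$, because $\xi^{\top}y=0$, so its eigenvalue is some $\lambda_i$ with $i\ge2$.

Put $z=\kappa\lambda_i/\omega$ and $\eta=\Im\lambda_i/\Re\lambda_i$. Then $s^2+zs=z-\kappa^2$ and $1-\mi\eta=\overline{\lambda_i}/\Re\lambda_i$. Therefore
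\begin{equation}\label{equ:key}
(s-\mi\eta)(s+z+\mi\eta)=z(1-\mi\eta)+\eta^2-\kappa^2=-f_i(\kappa).
\end{equation}
The first factor has nonnegative real part and the second has positive real part. Their product cannot be a negative real number. This contradiction proves $\rho(E|_{\mZ})<1$.

For $\rho(E|_{\mZ})<\alpha<1$, the norm $\norm{e}=\sup_{k\ge0}\alpha^{-k}\norminf{E^ke}$ is finite on $\mZ$ by Gelfand's formula. It satisfies \eqref{equ:norm} with $c=1$ and any sufficiently large $\beta$.

\textit{Step 3. Induction.}
Now take any admissible norm. Condition \eqref{equ:range} says that $R_2<R_1$, and \eqref{equ:bound} holds for $k=0$. If it holds for $k$, then $\norm{e_k}\le R_1\mu$, so \eqref{equ:amp} gives
\begin{equation}\label{equ:nosat}
\norminf{v(t_k)}\le M_0+cR_1\mu\le M\mu.
\end{equation}
Hence $\norminf{d_k}\le\Delta\mu$ by (i), and \eqref{equ:rec} and \eqref{equ:norm} give
\begin{equation}\label{equ:onestep}
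\norm{e_{k+1}}\le\alpha\norm{e_k}+(1-\alpha)R_2\mu.
\end{equation}
This yields \eqref{equ:bound} for $k+1$. Finally, $t_k\ge T$ implies $\alpha^kR_1\le\varepsilon R_2$, and so $\norm{e_k}\le(1+\varepsilon)R_2\mu$.
\end{IEEEproof}

\begin{rem}
Theorem~\ref{thm1} recovers the constants of \cite[Theorem~1]{wang}. Solving $f_i(\phi)=0$ gives the threshold in \cite[eq.~(5)]{wang}. In the notation of that paper, put
\[
W=\mathcal D_\epsilon\,\mathcal U\hat{\mathcal P}^{\dagger},\qquad W'=\hat{\mathcal P}\,\mathcal U^{-1}\mathcal D_\epsilon^{-1}.
\]
The matrix $E$ is the same as there, $Gd=F\mathcal B\,(0,d)$, and $W'W=I_2\otimes(I-\mOne\xi^{\top})$ is the identity on $\mZ$. So the norm $\norm{e}=\norminf{We}$ used there satisfies \eqref{equ:norm} with
\[
\alpha=\norminf{WEW'},\quad \beta=\norminf{WF\mathcal B},\quad c=\norminf{W'}.
\]
Here $\mathcal U$ is taken so that $WEW'$ is a Jordan form of $E|_{\mZ}$ with its off-diagonal ones scaled to $\epsilon$. Thus $\alpha=\norm{\hat{\mathcal E}}_\epsilon\le\rho(E|_{\mZ})+\epsilon$, which is below $1$ for small $\epsilon$ by Step~2. With these values, \eqref{equ:range}, $\mS_1$, $\mS_2$ and $T$ are those of \cite{wang}. Condition \eqref{equ:amp} is invoked in the proof there, just after eq.~(15).
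\end{rem}

\begin{rem}
Equations \eqref{equ:step} are the classical trapezoidal rule with frequency prewarping, and the supremum norm in Step~2 is a standard construction. The bilinear variable $s$ and its quadratic equation occur in \cite[eq.~(21)]{wang}. Identity \eqref{equ:key} can be read as one step of the continued-fraction test for complex polynomials \cite{frank}, although no part of that theory is needed to check it.
\end{rem}

For an undirected graph the $\lambda_i$ are real, so $\phi_i=\lambda_i/\omega$. This gives the counterpart of \cite[Corollary~1]{wang}.

\begin{cor}
Let $\gG$ be undirected and connected, and let $\cot(\omega\tau/2)>\max_i\lambda_i/\omega$. For an admissible norm and a fixed $\mu$, every solution that starts in $\mS_1(\mu)$ reaches $\mS_2(\mu)$ in finite time, provided that \eqref{equ:range} and \eqref{equ:amp} hold.
\end{cor}

\subsection{Coupling with an adjustable zooming parameter}

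The proof of \cite[Theorem~2]{wang} applies the fixed-parameter theorem along a sequence $\mu\to0$. Condition \eqref{equ:amp} then forces $M_0=0$, which is case (a) below. We shrink $\mu$ geometrically at every sample, as in \cite{li}.

\begin{thm}\label{thm2}
Let $\gG$ be strongly connected, assume \eqref{equ:tau}, and fix an admissible norm for which \eqref{equ:range} holds. Suppose that either
\begin{enumerate}[label=(\alph*)]
\item $M_0=0$; or
\item $q$ is replaced by a map with $|q(w)-w|\le\Delta$ for all $w\in\sR$.
\end{enumerate}
Take $\mu_0>0$ so large that $(r(0),v(0))\in\mS_1(\mu_0)$, and set
\[
\mu(t)=\mu_0\theta^{\lfloor t/\tau\rfloor},\qquad \theta=\alpha+(1-\alpha)R_2/R_1<1.
\]
Then $\norminf{e(t)}=O(\theta^{t/\tau})$, so every oscillator converges exponentially to $(\gamma(t),\nu(t))$.
\end{thm}

\begin{IEEEproof}
Suppose that $\norm{e_k}\le R_1\mu_k$, as is true for $k=0$. Then $\norminf{d_k}\le\Delta\mu_k$. This follows from \eqref{equ:nosat} with $\mu=\mu_k$ in case (a), and it is automatic in case (b). So \eqref{equ:onestep} holds with $\mu=\mu_k$ and gives $\norm{e_{k+1}}\le\theta R_1\mu_k=R_1\mu_{k+1}$. By induction, $e_k$ and $d_k$ are $O(\theta^k)$. On $[t_k,t_{k+1}]$, the error $e(t)$ is linear in $(e_k,d_k)$ with coefficients that are continuous functions of $t-t_k\in[0,\tau]$. Hence it is $O(\theta^k)$ as well.
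\end{IEEEproof}

\begin{rem}
Case (b) can be implemented with a finite alphabet by the modulo device of Lu and De Sa \cite{lu}. Let $q$ round to the nearest multiple of $2\Delta$. Protocol \eqref{equ:control} uses only the differences of the integers $m_i=q(v_i(t_k)/\mu_k)/(2\Delta)$. The proof gives $|v_i(t_k)-v_j(t_k)|\le2cR_1\mu_k<2M\mu_k$, so $|m_i-m_j|<M/\Delta+1$. It is therefore enough to transmit $m_i$ modulo a fixed integer $N\ge2M/\Delta+2$. The oscillators must agree on $\mu_0$, which requires a bound on the initial error but none on $M_0$.
\end{rem}

\section{Counterexamples}\label{sec:examples}

This section explains the restrictions in Theorems~\ref{thm1} and~\ref{thm2}. It is not used in their proofs. Both examples have
\[
L=\begin{bmatrix}6&-1&-5\\-5&6&-1\\-1&-5&6\end{bmatrix},\qquad \omega=900,\qquad \tau=\frac{\pi}{2\omega}.
\]
The nonzero eigenvalues are $9\pm2\sqrt3\,\mi$. Here $\kappa=1$ and $f_i(1)=1-93/8100-4/27>0$, so \eqref{equ:tau} holds. Fix any admissible norm; its constants do not depend on $q$ or $M$. Equations \eqref{equ:step} become
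\begin{equation}\label{equ:quarter}
\omega x_{k+1}=y_k+u_k/\omega,\qquad y_{k+1}=-\omega x_k+u_k/\omega.
\end{equation}
Take $\omega\gamma(0)=\nu(0)=V>0$, so that $|\nu(t_k)|=V$ for all $k$. The quantizers below are constant on each of the tails $(-\infty,-M)$ and $(M,\infty)$. Thus $u_k=0$ whenever all entries of $v(t_k)/\mu_k$ lie in one tail.

\begin{exa}
\emph{Theorem~\ref{thm1} fails without \eqref{equ:amp}.} The flow of \eqref{equ:model} with $u=0$ is linear, invertible and periodic. So along this flow $\norm{e(t)}\ge\delta\norm{e_0}$ for a constant $\delta\in(0,1]$. Fix $\Delta$, $\mu$ and $\varepsilon$, and choose $M>\Delta$ with $\delta R_1>(1+\varepsilon)R_2$, which implies \eqref{equ:range}. Let $q$ be any quantizer with these parameters and constant tails, and let $\norm{e_0}=R_1\mu$. For large $V$, the free motion has all entries of $v(t_k)/\mu$ in one tail at each $t_k$. It is therefore the closed-loop motion. It starts in $\mS_1(\mu)$ and never meets $\mS_2(\mu)$.
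\end{exa}

\begin{exa}
\emph{Without (a) or (b), there may be no synchronizing zooming parameter, even one chosen with knowledge of the initial state.}

First let $q$ be any quantizer with constant tails, let the $\mu_k>0$ be arbitrary, and suppose that $e_k\to0$. Then $u_k\to0$ by \eqref{equ:quarter}. The vectors $u_k/\mu_k$ lie in a finite set, so if $u_k\neq0$ for infinitely many $k$, then $\mu_k\to0$ along these $k$. But $|\nu(t_k)|=V$ and $y_k\to0$, so for large such $k$ all entries of $v(t_k)/\mu_k$ lie in one tail and $u_k=0$, a contradiction. Hence the motion is eventually free. A periodic error that tends to zero vanishes, so
\begin{equation}\label{equ:finite}
e_k=0\quad\text{for some }k.
\end{equation}
This remains true if the input is switched off during some sampling periods, as in the zooming-out stage of \cite{wang}.

The schedules of \cite{wang} are indexed by one integer, so their inputs lie in a countable set. By \eqref{equ:quarter} and \eqref{equ:finite}, they synchronize at most countably many initial errors in this example, even for the usual saturated uniform quantizer.

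To exclude all schedules, take $\Delta=300$, any $M>2\Delta$ satisfying \eqref{equ:range}, and the nonmonotone quantizer
\[
q(w)=\begin{cases}\lfloor w\rfloor+300\,(\lfloor w\rfloor\bmod2),&|w|\le M,\\ -2M\operatorname{sgn}w,&|w|>M.\end{cases}
\]
It satisfies (i) and (ii). We show that $e_{k+1}=0$ forces $u_k=0$, and hence $e_k=0$ by \eqref{equ:quarter}. Then \eqref{equ:finite} is impossible whenever $e_0\ne0$.

Let $e_{k+1}=0$, and put $w=v(t_k)/\mu_k$ and $m=\nu(t_k)/\mu_k$. By \eqref{equ:control} and \eqref{equ:quarter},
\begin{equation}\label{equ:last}
\tilde w:=w-m\mOne=Lq(w)/900.
\end{equation}
It suffices to prove that $q(w)$ has equal entries. If some $w_i>M$, then $q(w_i)=-2M$ is a least entry, so \eqref{equ:last} gives $m\ge w_i$. At a greatest entry $q(w_j)$ it gives $w_j\ge m>M$, so this entry is also $-2M$. The case $w_i<-M$ is symmetric.

Otherwise $q(w)=w-h+300p$, where $h\in[0,1)^3$ and $p=\lfloor w\rfloor\bmod2$. Since $\norminf{L}=12$ and $\norminf{Lh}\le6$, equation \eqref{equ:last} gives
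\[
\norminf{\tilde w-Lp/3}\le(12\norminf{\tilde w}+6)/900.
\]
As $\norminf{Lp/3}\le2$, we get $\norminf{\tilde w}<3$, and then $\norminf{\tilde w-Lp/3}<1/20$. Now observe that two numbers less than $1$ apart have the same floor if their floors have the same parity. If $p$ has equal entries, then $\norminf{\tilde w}<1/20$, so $q(w)$ has equal entries, as required. If not, cyclic symmetry lets us assume $p_1\ne p_2=p_3$. Then
\[
Lp/3=\pm\big(2,-\tfrac53,-\tfrac13\big)\equiv\pm\big(0,\tfrac13,-\tfrac13\big)\pmod 2.
\]
After shifts by even integers, which preserve $p$, the entry $w_1$ lies between $w_2$ and $w_3$, and $|w_2-w_3|<1$. All three floors then agree, contrary to $p_1\ne p_2$.
\end{exa}

\section{Conclusion}\label{sec:conclusion}

The error bound of Wang, Feng, Lou and Chen follows, with its original constants, from the factorization \eqref{equ:key} and one induction, under the amplitude condition used in their proof. The same induction gives exponential synchronization when the synchronized orbit is zero or the quantizer does not saturate. Some restriction is unavoidable: zooming in shrinks the range of a finite quantizer, while the absolute velocities continue to oscillate with a fixed amplitude.

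\end{document}
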